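# AUGMENTED LAGRANGIANS UNDER RANDOM PERTURBATION: A SUPERPOLYNOMIAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the linear costs and right sides of a smooth nonconvex program on a box are perturbed at random, the augmented Lagrangian almost surely has a saddle point, provided the program is feasible and the penalty parameter is high enough. This paper shows that the parameter needed obeys no polynomial bound. There are concave quadratic programs with at most $N$ variables, at most $N$ linear inequality constraints, and coefficients in $[-1,1]$, in which random perturbations of costs and right sides of size $1/N$ leave, with probability tending to 1, no saddle point with parameter below $N^{\delta\log N/\log\log N}$, even locally at the optimal solution. Here $\delta>0$ is an absolute constant. The solution is unique and nondegenerate, but its basis matrix has a superpolynomially small singular value and one inactive constraint has a superpolynomially small slack. The constraint matrix is not perturbed. The proof is a recursion in which the optimization itself cancels the noise to finer and finer precision.

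**Key words.** Lagrange multipliers, augmented Lagrangian, saddle points, canonical perturbations, smoothed analysis, nonconvex quadratic programming, condition numbers.

**AMS subject classifications.** 90C31, 90C20, 90C26, 49M29

**1. Typical problems and their penalty parameters.** A problem of optimization with inequality constraints belongs to a natural family, obtained by tilting the objective and shifting the constraints:

$$(\mathcal P(v,u))\qquad \begin{array}{l}\text{minimize } f_0(x)-\langle v,x\rangle\text{ over all }x\in X\\ \text{such that } f_i(x)+u_i\le 0\text{ for } i=1,\dots,m.\end{array}$$

Here $X\subset\mathbb R^n$ is a box, the functions are smooth, and the given problem $(\mathcal P)$ is $(\mathcal P(0,0))$. Its *augmented Lagrangian* is

$$\widetilde L(x,y,\eta)=f_0(x)+\frac1{2\eta}\sum_{i=1}^m\Big[\max\{0,\,y_i+\eta f_i(x)\}^2-y_i^2\Big],\qquad (y,\eta)\in\widetilde Y=\mathbb R^m\times(0,\infty),$$

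and each perturbed problem has one as well. This function comes from the work of Hestenes [1], Powell [2] and Rockafellar [3].

The survey [4] explains geometrically why $\widetilde L$ can restore duality without convexity. Let $p(u)$ be the optimal value in $(\mathcal P(0,u))$. By [4, Theorem 6.3], a saddle point with penalty parameter $\eta$ amounts to an optimal solution together with a concave paraboloid of curvature $\eta$ touching the graph of $p$ from below at $u=0$. A crevice in the epigraph can prevent this, and the survey argues that one is unlikely to be sitting in a crevice. In the sense of measure that's correct. The second-order sufficient conditions hold for almost every $(v,u)$, as Spingarn and Rockafellar proved [5], and at a unique optimal solution they produce a saddle point [4, Theorem 7.4]. For later developments see [6], [7].

For computation, though, it matters how high $\eta$ has to be. In the convex case every $\eta>0$ works once a multiplier vector exists [4, Theorem 7.3]. In the nonconvex case one would hope that random perturbations of size $\sigma$ make some $\eta$ polynomial in $n$, $m$ and $1/\sigma$ adequate most of the time.

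The known results of smoothed analysis encourage this hope. Random perturbation of all the data makes linear programs well behaved, as shown by Spielman and Teng [8] and Dunagan, Spielman and Teng [9]. Kelner and Spielman [10] obtained polynomial bounds for well-rounded polytopes by perturbing the right sides and projecting at random. Beier and Vöcking [11] showed that even in 0–1 programming, random coefficients keep the gaps around the optimal solution at least inverse polynomial. For convex and gradient-dominated objectives, see Cortild and Cartis [12].

We'll show that the hope fails already for linear constraints and a separable concave quadratic objective.

THEOREM 1.1. *There is a constant $\delta>0$ such that, for every sufficiently large $N$, there are dimensions $n,m\le N$ with the following property. Put*

$$\Theta=N^{\delta\log N/\log\log N},$$

*and let $(v,u)$ have any given probability distribution on $[-1/N,1/N]^{n+m}$, for instance the uniform one. Then there is a problem $(\mathcal P)$ with $X=[-1,2]^n$, with $f_0$ a separable concave quadratic, with $f_1,\dots,f_m$ affine, and with all coefficients in $[-1,1]$, for which the assertions below hold together with probability at least $1-N^{-\delta}$.*

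*Problem $(\mathcal P(v,u))$ has a unique optimal solution $\bar x$, which is interior to $X$. Exactly $n$ constraints are active at $\bar x$, their gradients form the rows of a nonsingular matrix $B$, and their multipliers $\bar y_i$ are at least $N^{-2}$. Nevertheless:*

(a) *For every $\eta\le\Theta$ the matrix $\nabla^2f_0+\eta B^{\mathsf T}B$ has a negative eigenvalue. The augmented Lagrangian of $(\mathcal P(v,u))$ has no saddle point with $\eta\le\Theta$, either on $X\times\widetilde Y$ or on $(X\cap O)\times\widetilde Y$ for any neighborhood $O$ of $\bar x$.*

(b) *The smallest singular value of $B$ is at most $1/\Theta$.*

(c) *Some inactive constraint has slack at most $1/\Theta$, and $\bar x$ ceases to be optimal when that constraint is relaxed by $1/\Theta$.*

COROLLARY 1.2. *On the event in Theorem 1.1, consider a method of multipliers in which $x^\nu$ is a local minimizer over $X$ of the augmented Lagrangian at $(y^\nu,\eta_\nu)$, with $\eta_\nu$ nondecreasing. If $(x^\nu,y^\nu)\to(\bar x,\bar y)$, then eventually $\eta_\nu>\Theta$.*

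Both statements are proved in §5. We know of no earlier superpolynomial lower bound of this kind. Only costs and right sides are perturbed, these being the parameters of the genericity theory in [5]; the constraint matrix and the quadratic terms stay fixed. The theorem concerns conditioning, and it doesn't give a lower bound on the running time of general algorithms.

The difficulty is that every right side carries noise vastly greater than $1/\Theta$, so no fine structure can be written into the data directly. Three devices get around this. A *ladder* (§2) uses resources with tiny, accurately known capacities to make a variable move in tiny jumps. A *knapsack* (§3) filled with such variables uses up a noisy right side, except for a tiny random leftover. A *pool* (§4) of many leftovers is again a resource with an accurately known capacity. Each turn of this cycle refines the scale by a power of $N$, while enlarging the problem only by a power of $\log N$.

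**2. Ladders.** Until §5 we speak of maximizing profit. Fix a large number $Q$, and set

$$q=\log_2Q,\qquad K=\text{the least power of 2 with }K\ge q^2,\qquad k=2\log_2K.$$

All estimates are for sufficiently large $Q$. In particular $K\ge256$, every fixed power of $K$ is $Q^{o(1)}$, and $e^{-K/10}\le1/Q$. All "depths" will be integers no greater than $K/200$.

A *ladder of depth $j$* has nonnegative variables $z=(\xi_0,\dots,\xi_j,\zeta_0,\dots,\zeta_{j-1})$, which consume resources $r=0,\dots,2j$ with capacities $a_r$:

$$\xi_i+2\zeta_i+2\xi_{i+1}\le a_{2i},\qquad \zeta_i+2\xi_{i+1}\le a_{2i+1}\quad(0\le i<j),\qquad \xi_j\le a_{2j}.\tag{2.1}$$

The variable $\xi_0$ is its *handle*. The capacities are *accurate* if

$$|a_r-\bar a_r|\le \frac{2^{-r}}{4K},\qquad\text{where }\bar a_r=2^{-r}\Big(1-\frac rK\Big).$$

In that case

$$a_r-2a_{r+1}\ge 2^{-r}/(2K).\tag{2.2}$$

The *reward* is

$$S(z)=\sum_{i<j}(s_i\zeta_i+s_i'\xi_{i+1}),\qquad s_i=1-\frac iK,\qquad s_i'=2s_i-\frac1{2K}.$$

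These coefficients satisfy, with a margin of $1/(2K)$ on each side,

$$s_i+s_{i+1}<s_i'<2s_i.\tag{2.3}$$

Let $g(t)$ be the greatest reward subject to (2.1) and $\xi_0=t$. This is a concave, piecewise linear function on $[0,a_0]$.

PROPOSITION 2.1. *If the capacities are accurate, there is a continuous path $z(t)$ of maximizers with the following properties.*

(a) *Finitely many points, called nodes and including $0$ and $a_0$, divide $[0,a_0]$ into intervals of length at least $2^{-j}/K$. On each of these, $z(t)$ is affine and $|z'(t)|_1\le4$.*

(b) *Every feasible $z$ with $\xi_0=t$ has $S(z)\le g(t)-|z-z(t)|_1/(8K)$.*

(c) *The slopes of $-g$ lie in $[0,1]$. The points of $[0,1]$ farther than $2^{-j}$ from all these slopes form a set of measure at most $1/200$.*

*Proof.* Let $g_i(\tau)$ be the greatest reward obtainable from $\zeta_i,\xi_{i+1},\dots,\xi_j$ under the constraints with $r\ge2i$, when $\xi_i=\tau\in[0,a_{2i}]$. Thus $g_j=0$ and $g_0=g$. Suppose by downward induction that the slopes $\sigma$ of $-g_{i+1}$ lie in $[0,s_{i+1}]$. Write $D=a_{2i}-\tau$, $a'=a_{2i+1}$ and $a''=a_{2i+2}$.

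For given $\xi_{i+1}$, the best $\zeta_i$ is $\min\{D/2-\xi_{i+1},\,a'-2\xi_{i+1}\}$. The marginal worth $s_i'-\sigma$ of $\xi_{i+1}$ lies strictly between $s_i$ and $2s_i$, by (2.3). Hence the best $\xi_{i+1}$ is the point of $[0,\min\{D/2,a''\}]$ nearest to $a'-D/2$. There are four cases.

| Range of $D$ | $\xi_{i+1}$ | $\zeta_i$ | Slope of $-g_i$ |
|---|---|---|---|
| $[0,\,2a'']$ | $D/2$ | $0$ | $(s_i'-\sigma)/2$ |
| $[2a'',\,2a'-2a'']$ | $a''$ | $D/2-a''$ | $s_i/2$ |
| $[2a'-2a'',\,2a']$ | $a'-D/2$ | $D-a'$ | $s_i-(s_i'-\sigma)/2$ |
| $[2a',\,a_{2i}]$ | $0$ | $a'$ | $0$ |

The slopes lie in $[0,s_i]$, so the induction continues and defines $z(t)$.

The derivatives of $\xi_i$ and $\zeta_i$ with respect to $t$ are at most $2^{-i}$ in absolute value. We claim that the pieces at stage $i$ have length at least $2^{-i-j}/K$. This is true for $i=j$. The first and third cases double the pieces of stage $i+1$, and the other two contribute pieces of length at least $4^{-i}/(2K)$, by (2.2). This proves (a).

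The path depends on the capacities alone. It stays optimal when each reward coefficient is changed by at most $1/(8K)$, because (2.3) persists. Choosing the signs of the changes to match those of $z-z(t)$ gives (b).

For (c), let $U_i$ be the set of points of $[0,s_i]$ within $2^{i-j}$ of a slope of $-g_i$. Then $U_j=[0,s_j]$. The two maps of $\sigma$ in the table halve distances, and they send $[0,s_{i+1}]$ into $(s_i/2,s_i)$ and $(0,s_i/2)$. So $U_i$ contains two disjoint half-size copies of $U_{i+1}$, and $U_0$ has measure at least $s_j\ge1-1/200$. □

The ladder is a packing version of the deformed cubes of Klee and Minty [13] and Goldfarb [14]. Its proportions make $g$ resemble a parabola, as in the folding constructions of Ben-Tal and Nemirovski [15] and Yarotsky [16]. We now add a quadratic term, which makes the handle jump from node to node, and allow for a small error.

DEFINITION 2.2. A *regular profile of depth $j$* is a function

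$$G(t)=\text{const}+g(t)+\psi(t)+\tfrac14t^2\qquad\text{on }[0,a_0]\subset[0,1],$$

where $g$ comes from a ladder of depth $j$ with accurate capacities, $\psi$ is continuous and piecewise linear, $g+\psi$ is concave, and both $\sup|\psi'|$ and the total variation of $\psi'$ are at most $\iota=24K/Q$.

PROPOSITION 2.3. *Let $G$ be a regular profile of depth $j\ge k$, let $\alpha=K^{-2}2^{-j}$, and let $E\subset[2,3]$ be an interval of length $1/K$. Let the tilt $c$ be uniform on $[0,\frac12]$. Call a function mild if it is Lipschitz with constant $10\alpha$.*

(a) *Outside an exceptional event of probability at most $18\iota$, all maximizers of $G(t)+ct-\chi(t)$ are nodes, for every mild $\chi$.*

(b) *With probability at least $K^{-3}/32$ there is an $e\in E$ such that $G(t)+(c-e\alpha)t$ has two maximizers $t^-<t^+$, and for every mild $\chi$ each maximizer of $G(t)+(c-e\alpha)t-\chi(t)$ lies within $2^{8-j}$ of both.*

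*Proof.* (a) Let $t_1<t_2$ be consecutive nodes, let $d=t_2-t_1$, and let $o$ be the oscillation of $\psi'$ between them. Note that $20\alpha\le d/8$. On $(t_1,t_2)$ the function being maximized exceeds its chord by at most

$$(t-t_1)(t_2-t)\Big[\frac{o+20\alpha}d-\frac14\Big].$$

A maximizer in this open interval therefore requires $o\ge d/8$. It also requires $-c$ to lie within $10\alpha$ of the interval spanned by the values of $G'$ there. This confines $c$ to an interval of length at most $o+d/2+20\alpha\le9o$. The numbers $o$ sum to at most $\iota$, and $c$ has density 2.

(b) Call $c^*$ a *tie* if $G(t)+c^*t$ has more than one maximizer. Since $G$ is piecewise strictly convex, there are finitely many ties, and the maximizer is constant between them. Let $\varphi=-(g+\psi)$, extended by $\infty$. If $t$ is the maximizer on an interval of tilts of length $d$ in $[0,\frac12]$, then $\partial\varphi(t)\cap[0,1]$ contains the translate of that interval by $t/2$. Summing over the maximal such intervals, we get

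$$\sum(d-2^{1-j})_+\ \le\ \sum_t\big(\operatorname{length}[\partial\varphi(t)\cap[0,1]]-2^{1-j}\big)_+\ \le\ \frac1{200}+3\iota\ \le\ \frac1{100}.\tag{2.4}$$

The middle bound holds for $\psi=0$ by Proposition 2.1(c). The term $\psi$ adds at most $\iota$ in total at interior points, and at most $\iota$ at each endpoint.

Divide $[0,\frac12]$ into $2^{j-5}$ cells of length $16\cdot2^{-j}$. A cell with no tie in its middle half accounts for at least $6\cdot2^{-j}$ on the left of (2.4), so at most $2^{j-7}$ cells are like that. Maximizers are nondecreasing in the tilt and lie in $[0,1]$, so there are at most $2^{j-7}$ cells over whose interior they vary by more than $2^{7-j}$. At least $2^{j-6}$ cells remain. Choose a tie $c^*$ in the middle half of each. The probability that $c$ lies in one of the disjoint sets $c^*+\alpha E$ is at least $2\cdot2^{j-6}\alpha/K=K^{-3}/32$.

For such a $c^*$, let $t^0$ maximize $G(t)+c^*t$ and let $\hat t$ maximize $G(t)+c^*t-\chi(t)$. Put $M(c)=\max_t\{G(t)+ct\}$. Take $\varepsilon=\pm20\alpha$ with the sign of $\hat t-t^0$, and let $t^\varepsilon$ be a maximizer for the tilt $c^*+\varepsilon$, which is in the same cell. Then

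$$M(c^*)+\varepsilon t^\varepsilon\ \ge\ M(c^*+\varepsilon)\ \ge\ G(\hat t)+(c^*+\varepsilon)\hat t\ \ge\ M(c^*)+\varepsilon t^0+10\alpha|\hat t-t^0|.$$

Thus $|\hat t-t^0|\le2|t^\varepsilon-t^0|\le2^{8-j}$. □

**3. Knapsacks and their leftovers.** Let $j$ be a positive multiple of $k$. A *knapsack of depth $j$* has $K^{10}$ *items* at each level $i=0,1,\dots,j/k$. An item at level $i$ has a handle $t$, a profit $G(t)+ct$, and a weight $\alpha_it$, where $\alpha_i=K^{-2}2^{-ik}$. All random parameters, here and later, are independent and uniform on the intervals indicated.

At level 0, $G(t)=t^2/4$ on $[0,a]$, with nodes $0$ and $a$, where

$$a\in[1-K^{-2},\,1],\qquad c\in\big[-\tfrac14+\tfrac72K^{-2},\ -\tfrac14+4K^{-2}\big].$$

At $t=a$ the profit of such an item is between 3 and 4 times its weight. At level $i\ge1$, $G$ is a continuous function on an interval $[0,a_0]\subset[0,1]$, to be supplied in §4, and $c\in[0,\frac12]$.

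There is also an overflow variable $\omega\in[0,a^*]$, costing $\pi K^9\omega$, where $a^*\in[\frac12,1]$ and $\pi\in[9,10]$. Write $\mathbf t$ for the vector of handles, $w(\mathbf t)$ for their total weight and $\Pi(\mathbf t)$ for their total profit. The knapsack problem is

$$\text{maximize }\Pi(\mathbf t)-\pi K^9\omega\quad\text{subject to}\quad w(\mathbf t)-K^9\omega\le b,\tag{3.1}$$

where $b\in[R,10R]$ and $R=K^7$. The items at levels $i\ge1$ weigh at most $R$ in all, and always $w(\mathbf t)\le K^9/2$.

Let $V(\beta)$ be the optimal value with $\beta$ in place of $b$, and put $W=4^{-j}/K$. The *leftover* $\lambda$ is the largest $s\in[0,W]$ such that $V(b-s)=V(b)$.

THEOREM 3.1. *Suppose each item at each level $i\ge1$ has a fixed regular profile of depth $ik$. With probability at least $1-4K^{13}/Q$, the following hold.*

(a) *Problem (3.1) has a unique solution, and its constraint has slack exactly $\lambda$.*

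(b) *$V(b-s)\le V(b)-(s-\lambda)/Q$ for all $s\ge\lambda$.*

(c) *Some handle at the last level can be raised from its optimal value by an amount $\Delta\in(0,2^{8-j}]$ so that $\Pi$ increases and the weight increases by at most $W$.*

*With probability at least $0.4$, these hold and in addition $\lambda\ge K^{-15}4^{-j}$.*

*Proof. Step 1: only nodes matter.* Consider the maximization of

$$\Pi(\mathbf t)-\pi\,(w(\mathbf t)-\beta)_+,\tag{3.2}$$

and let $\widehat V(\beta)$ be its maximum over vectors of nodes. As a function of any one handle, the penalty in (3.2) is mild. By Proposition 2.3(a), except with probability $18\iota K^{11}\le2K^{13}/Q$, all maximizers of (3.2) are vectors of nodes, for every $\beta$. (At level 0 the same chord estimate applies, with no exceptions.) Then $V\le\widehat V$, with equality for $\beta\ge0$.

*Step 2: an exchange argument.* Call an item at level $i\ge1$ *responsive* if the event in Proposition 2.3(b) occurs for

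$$E=E_i=\big[\,3-2i/K,\ 3-(2i-1)/K\,\big].$$

The expected number of responsive items at each level is at least $8K^6$. By Chernoff's bound every level has at least $K^6$ of them, except with probability $Ke^{-K^6}\le1/Q$. Assume this and the conclusion of Step 1.

Fix any $\beta\le10R$ and any maximizer $\mathbf t$ of (3.2). A responsive item at level $i$ has its handle within $2^{8-ik}$ of $t^-$ and $t^+$, because the penalty minus $e\alpha_it$ is mild. All three points are nodes. If the handle is below $t^+$, it can be *raised* to $t^+$, gaining at least $e$ times the added weight. Otherwise it can be *lowered* to $t^-$, losing at most $e$ times the released weight. The weight moved lies in either case in

$$\big[K^{-3}4^{-ik},\ K^{-1}4^{-ik}\big].\tag{3.3}$$

We claim that at every level $i$ some item can be raised, with added weight $w$ in (3.3) and gain at least $(3-2i/K)w$, and that for $i\ge1$ it is a responsive one.

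At level 0 some handle is at $0$. Otherwise the total weight would exceed $11R$, and dropping one item would save at least 9 times its weight while losing at most 4 times. This gives the claim for $i=0$.

Suppose it holds at level $i-1$, with weight $w$, but that all responsive items at level $i$ can only be lowered. Recall that $4^k=K^4$. By (3.3), each of these items releases at most $w/K^2$, and together they release at least $w$. Lower enough of them to release between $w$ and $(1+K^{-2})w$, and raise the item at level $i-1$. The total weight doesn't increase, and the net gain is at least

$$\Big(3-\frac{2i-2}K\Big)w-\Big(3-\frac{2i-1}K\Big)(1+K^{-2})\,w>0.$$

This contradicts optimality and proves the claim.

Taking $\beta=b$ and the last level yields (c). It also shows that the slack at a maximizer is less than $W$. For every $\beta\le b$ we have found a $w\in[K^{-3}4^{-j},W]$ with $\widehat V(\beta+w)\ge\widehat V(\beta)+2w$. Iteration gives

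$$\widehat V(b-s)\le\widehat V(b)-2(s-W)\qquad\text{for all }s\ge0.\tag{3.4}$$

*Step 3: isolation.* The *gap* is the difference between the best and second-best values of (3.2) over vectors of nodes, at $\beta=b$. Suppose it is less than $\gamma$. The two vectors differ in some item, whose nodes are at least $\theta$ apart, say. As a function of that item's tilt, with everything else fixed, $\widehat V(b)$ is convex and piecewise linear, and its slopes are nodes. It therefore has at most $1/\theta$ corners, and the tilt must lie within $\gamma/\theta$ of one of them.

At level $i\ge1$ this has probability at most $4\gamma K^24^{ik}$. At level 0, where there is at most one corner, it has probability at most $8\gamma K^2$. Summing over the items,

$$\operatorname{Prob}\{\text{gap}<\gamma\}\le\gamma K^{13}4^j.\tag{3.5}$$

Except with probability $K^{13}/Q$, then, the gap is at least $\gamma=4^{-j}/Q$. Let $\mathbf t^*$ be the maximizer and $\lambda^*=(b-w(\mathbf t^*))_+$. Decreasing $\beta$ doesn't help any other vector. Hence $\widehat V(b-s)=\widehat V(b)$ for $0\le s\le\lambda^*$, and

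$$\widehat V(b-s)\le\widehat V(b)-\min\{\gamma,\ 9(s-\lambda^*)\}\qquad\text{for }s\ge\lambda^*.$$

This shows that $\lambda=\lambda^*$ and proves (a). It also proves (b) for $s\le2W$, since $\gamma\ge2W/Q$. For $s\ge2W$, (b) follows from (3.4).

*Step 4: the leftover is often not much smaller than $W$.* The function $\widehat V$ is piecewise linear, with slopes $0$ and $\pi$. Let $U$ be the maximum of $\Pi-4w$ over vectors of nodes. Then $\widehat V(10R)\le U+40R$. The maximum $U$ is attained with all handles of level 0 at zero, hence with weight at most $R$, so $\widehat V(R)\ge U$. The slope $\pi$ therefore occupies at most the fraction $40/81$ of $[R,10R]$. At almost every other $b$, each maximizer has positive slack.

Put $\gamma_0=K^{-14}4^{-j}$. By (3.5) the gap is at least $\gamma_0$, except with probability $1/K$. If the gap is at least $\gamma_0$ and the slack is positive, then $\widehat V$ has slope $\pi$ on $[w(\mathbf t^*)-\gamma_0/10,\ w(\mathbf t^*)]$ and slope 0 on $[w(\mathbf t^*),b]$. Points at which a steep stretch of this length turns flat are at least $\gamma_0/10$ apart. The probability that $b$ lies within $\gamma_0/K$ to the right of one is thus at most $11/K$.

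The slack is therefore at least $\gamma_0/K$ with probability at least $41/81-12/K>0.45$. Subtracting the exceptional events of Steps 1–3 finishes the proof. □

Step 3 is the isolation argument of Mulmuley, Vazirani and Vazirani [17], in the form used by Beier and Vöcking [11]. That random knapsacks are filled almost to capacity is familiar from Lueker [18]. What we need in addition is property (b): an outside user can have the leftover for nothing, but can't have more without paying.

**4. Pools and the recursion.** We now build the items out of shallower knapsacks. Let $\mu_j$ be the expected leftover of a knapsack of depth $j$. It is defined along with the construction, by induction on $j$.

An item at a level $i\ge1$ is a ladder of depth $ik$ whose resources are supplied in one of two ways.

If $2^r<QK^4$, resource $r$ is *direct*. Its constraint in (2.1) is written down, with a random right side $a_r\in[\bar a_r-2^{-r}/(4K),\ \bar a_r]$. In particular, resource 0 is direct, and $a_0\le1$.

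Otherwise resource $r$ is *pooled*. Let $j(r)$ be the largest multiple of $k$ with $4^{j(r)}\le2^r/Q$. The pool consists of $K^{34}$ new, independent knapsacks of depth $j(r)$. Put

$$\rho_r=K^{34}\mu_{j(r)}/\bar a_r,\qquad a_r=\rho_r^{-1}\times(\text{the sum of their leftovers}).\tag{4.1}$$

For a pooled resource no constraint is written down. It is enforced through the knapsacks, as follows.

Each ladder variable other than the handle is replaced by a sum of nonnegative *copies*. There is one copy for each way of choosing a knapsack from the pool of each pooled resource that the variable consumes. A variable consumes at most three resources, so it has at most $K^{102}$ copies. Each copy is added to the left side of the constraint (3.1) of each knapsack it has chosen, multiplied by $\rho_r$ times the corresponding coefficient in (2.1). The sum of these additions to a knapsack is its *load*. A copy earns the reward coefficient of its variable, plus a random bonus in $[0,1/Q]$.

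The *profile* $G(t)$ of the item is $t^2/4$ plus the greatest total profit of the copies and the pooled knapsacks when the handle equals $t$. With $G$ read in this way, (3.1) stands for a linearly constrained quadratic program in the handles and all variables inside the items. The leftover of a knapsack always refers to that knapsack standing alone, without load.

PROPOSITION 4.1. *Suppose every knapsack in the pools of an item satisfies* (a) *and* (b) *of Theorem 3.1, all capacities $a_r$ are accurate, and $\rho_r>3Q$ for each pooled resource. Then the item's profile is regular. Moreover, a maximizer in the definition of $G(t)$ can be turned into one for $G(t')$, for any other $t'$, by changing only the handle and the copies.*

*Proof.* Suppose some loads exceed the corresponding leftovers. An excess $s$ can be removed by reducing copies by a total of at most $s/\rho_r$, which costs at most $3s/\rho_r$ and increases no load. By Theorem 3.1(b), removing it gains at least $s/Q$ in that knapsack.

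At a maximizer, therefore, every load is at most the leftover, and every knapsack earns $V(b)$. By Theorem 3.1(a) each knapsack then has its stand-alone solution, which accommodates every load up to the leftover. This proves the last assertion. It also shows that, up to a constant, the knapsacks act merely as upper bounds on the loads.

These bounds can be met exactly when the totals $z$ satisfy (2.1). Necessity is clear from (4.1). For sufficiency, divide each variable among its copies in proportion to the products of the leftovers of the chosen knapsacks.

For such $z$, let $\Gamma(z)$ be the greatest total bonus over admissible divisions into copies. It is concave and piecewise linear, and

$$|\Gamma(z)-\Gamma(z')|\le|z-z'|_1/Q.\tag{4.2}$$

Indeed, a division of $z$ can be scaled down to one of the componentwise minimum of $z$ and $z'$. The remainder of $z'$ can then be added in proportion to the products of the spare capacities. The copies change in all by $|z-z'|_1$.

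Put $\psi(t)=\Gamma(z(t))$. By (4.2) and Proposition 2.1(b), for $0\le M\le Q/(8K)$ we have

$$\max\{S(z)+M\Gamma(z)\mid z\ge0\text{ satisfies (2.1)},\ \xi_0=t\}=g(t)+M\psi(t).$$

The left side is concave in $t$. With $M=1$, this shows that $G$ has the form in Definition 2.2 and that $g+\psi$ is concave.

Proposition 2.1(a) gives $|\psi'|\le4/Q$. With $M=Q/(8K)$, the derivative of $g+M\psi$ is monotone and ranges over an interval of length at most 2. The total variation of $g'$ is at most 1, so that of $\psi'$ is at most $3/M=\iota$. □

The large multiplier $\rho_r$ does two jobs here. It makes the pooled capacity far smaller than the leftovers it comes from, and it makes the ladder too weak a bidder to disturb the knapsacks.

Now let

$$T=\Big\lfloor\frac q{400\log_2K}\Big\rfloor,\qquad J=\text{the largest multiple of $k$ not exceeding }Tq/2.\tag{4.3}$$

Then $J\le K/200$, and $J$ is of order $q^2/\log q$.

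The knapsacks in the pools of a knapsack of depth $j$ have depth at most $j-q/2$. There are at most $K^{11}\cdot K\cdot K^{34}=K^{46}$ of them. Hence $K$ knapsacks of depth at most $J$ contain at most $T$ generations, and at most $K^{46T}$ knapsacks altogether. Each knapsack contributes at most $K^{115}$ variables and constraints of its own, and

$$K^{46T+115}\le Q^{1/4}.\tag{4.4}$$

Call a knapsack *sound* if all knapsacks in its pools are sound, all capacities in its ladders are accurate, and (a)–(c) of Theorem 3.1 hold.

THEOREM 4.2. *For each positive multiple $j\le J$ of $k$, the knapsack of depth $j$ is well defined. It is unsound with probability at most $K^{14}/Q$ times the number of knapsacks it contains, itself included. With probability at least $1/3$ it is sound and has $\lambda\ge K^{-15}4^{-j}$.*

*Proof.* Use induction on $j$. For the depths $j(r)<j$ we then know that

$$K^{-16}4^{-j(r)}\le\mu_{j(r)}\le K^{-1}4^{-j(r)}.$$

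By (4.1) and the choice of $j(r)$,

$$K^{18}Q\le\rho_r\le2K^{37}Q.\tag{4.5}$$

The leftovers in a pool are independent and identically distributed, and they lie between 0 and $K^{15}$ times their mean. By Hoeffding's inequality [19], their average has relative error at most $1/(4K)$, except with probability $2e^{-K^2/8}$. There are at most $K^{12}$ pools.

If all the pools are accurate and their knapsacks are sound, Proposition 4.1 makes every profile regular. The profiles are independent of the remaining parameters of the knapsack, so Theorem 3.1 applies conditionally. The failure probability added at this stage is at most

$$2K^{12}e^{-K^2/8}+4K^{13}/Q\le K^{14}/Q.$$

By (4.4) the total failure probability is at most $Q^{-3/4}$, and the last assertion follows from that of Theorem 3.1. □

**5. Multipliers and saddle points.** Take $K$ independent knapsacks of depth $J$, and minimize the negative $f_0$ of their total profit. This is a program with $n,m\le Q^{1/4}$, having the following features.

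- The objective is linear except for a term $-t^2/4$ for each handle.
- The constraints are the sign conditions $x\ge0$ and other linear inequalities with positive right sides. They confine $x$ to $[0,1]^n$.
- The constraint matrix and the quadratic terms are deterministic. By (4.5), all coefficients are at most $Q^2$ in absolute value.
- The linear costs, and the right sides other than those of the sign conditions, are independent and uniform on intervals of length at least $Q^{-2}$.

We'll use twice the fact that translating a uniform distribution on a box changes each probability by at most the sum, over the coordinates, of the shift divided by the side length.

PROPOSITION 5.1. *With probability at least $1-2m/Q$, this program has a unique optimal solution $\bar x$, exactly $n$ constraints are active there, their gradients are linearly independent, and their multipliers exceed $Q^{-7}$.*

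*Proof.* Any linear dependence among constraint gradients involves a constraint with a random right side. Almost surely, then, the active gradients are independent at every feasible point. The optimal value is concave in the linear costs, hence differentiable almost everywhere, so the optimal solution is almost surely unique. Since $f_0$ is concave, the solution is a vertex.

Let $\tau_i\in[-\infty,\infty]$ be the supremum of the numbers $\tau$ for which $f_i$ vanishes at some minimizer of $f_0+\tau f_i$ over the feasible set. If constraint $i$ is active at $\bar x$, then $\tau_i\ge0$. Put $\gamma=Q^{-7}$. If moreover $\tau_i>\gamma$, then for some $\tau>\gamma$ we have $f_0+\tau f_i\ge f_0(\bar x)$ on the feasible set. Thus $\bar x$ minimizes $f_0+\tau f_i$, and uniqueness of multipliers gives $\bar y_i\ge\tau$.

It remains to bound the probability that $\tau_i\in[0,\gamma]$. Adding $s\nabla f_i$ to the cost vector lowers $\tau_i$ by $s$. The translates of this event corresponding to $s=2l\gamma$, for $0\le l<Q$, are therefore disjoint. Each differs from it in probability by at most $2Q\gamma\cdot nQ^4\le1/Q$. So its probability is at most $2/Q$. □

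*Proof of Theorem 1.1.* Take $Q=N^{1/6}$. By Theorem 4.2 and Proposition 5.1, the following hold except with probability $Q^{-3/4}+(2/3)^K+2Q^{-3/4}\le Q^{-1/2}$: all knapsacks are sound, at least one of the $K$ outermost ones has a positive leftover, and $\bar x$ is as in Proposition 5.1.

In that outermost knapsack, raise a handle by $\Delta$ as in Theorem 3.1(c). Adjust the copies in its item as in Proposition 4.1, and change nothing else. We obtain a point $\bar x+h$ with $f_0(\bar x+h)<f_0(\bar x)$. It satisfies every constraint except the constraint (3.1) of that knapsack, which is inactive at $\bar x$ and whose left side has increased by at most $4^{-J}/K$. In particular, the slack of that constraint at $\bar x$ is less than $4^{-J}/K$.

Since all the active constraints remain satisfied, $Bh\le0$. Only one variable with a quadratic term has changed, so

$$\sum_{i\text{ active}}\bar y_i\,|\langle\nabla f_i,h\rangle|=\langle\nabla f_0(\bar x),h\rangle=f_0(\bar x+h)-f_0(\bar x)+\tfrac14\Delta^2<\tfrac14\Delta^2.$$

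Therefore

$$|Bh|\le\tfrac14Q^7\Delta^2,\qquad |h|\ge\Delta,\qquad \Delta\le2^{8-J}.\tag{5.1}$$

Now divide the objective, and all constraints other than the sign conditions, by $Q^2$. The coefficients then lie in $[-1,1]$, the active multipliers are at least $Q^{-9}\ge N^{-2}$, and (5.1) remains true. Also $\langle h,\nabla^2f_0\,h\rangle=-\Delta^2/(2Q^2)$. It follows that the smallest singular value of $B$ is at most $64Q^72^{-J}$, and that

$$\big\langle h,(\nabla^2f_0+\eta B^{\mathsf T}B)h\big\rangle<0\qquad\text{whenever }\eta<2^{-13}Q^{-16}4^J.$$

By (4.3), $2^{J/2}\ge\Theta$ for a suitable absolute $\delta>0$, and $2^{J/2}$ outgrows every power of $Q$. This proves (b), (c) and the first assertion of (a) for the random program.

A saddle point on $X\times\widetilde Y$, or on $(X\cap O)\times\widetilde Y$, must have $x=\bar x$ and $y=\bar y$, by [4, Theorems 6.3 and 7.3]. Near $\bar x$, strict complementarity gives

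$$\widetilde L(x,\bar y,\eta)=f_0(x)+\sum_{i\text{ active}}\Big[\bar y_if_i(x)+\frac\eta2f_i(x)^2\Big].$$

Its Hessian is $\nabla^2f_0+\eta B^{\mathsf T}B$, so $\bar x$ is not a local minimizer when $\eta\le\Theta$. This completes (a) for the random program.

Finally we bring in the perturbation. Fix any $(v,u)\in[-1/N,1/N]^{n+m}$, and translate $x$ so that the perturbed sign conditions again read $x\ge0$. The result has the same matrix and quadratic terms as before. Each random parameter has been shifted by at most $(n+3)/N$, by an amount that depends only on $(v,u)$. After the scaling, the intervals have length at least $Q^{-4}$, so probabilities change by at most

$$(n+m)(n+3)Q^4/N\le1/Q.$$

The conclusions are unaffected by the translation, which keeps $[0,1]^n$ in the interior of $X$.

Thus for each $(v,u)$ the conclusions fail with probability at most $2Q^{-1/2}=2N^{-1/12}$ over the choice of the program. Average over $(v,u)$. By Fubini's theorem, there is one choice of the program for which they fail with probability at most $2N^{-1/12}$ over $(v,u)$. Decreasing $\delta$ if necessary finishes the proof. □

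*Proof of Corollary 1.2.* Suppose $\eta_\nu\le\Theta$ for all $\nu$. For large $\nu$, the point $x^\nu$ is interior to $X$. The quantity $y_i^\nu+\eta_\nu(f_i(x^\nu)+u_i)$ is then positive for the constraints active at $\bar x$ and negative for the others. The Hessian of the augmented Lagrangian at $x^\nu$ is therefore $\nabla^2f_0+\eta_\nu B^{\mathsf T}B$, which by Theorem 1.1(a) is incompatible with local minimality. □

The proof also shows what the value function looks like. Along the right side of an outermost knapsack it is, with high probability, a staircase. By Steps 2 and 4 of Theorem 3.1, its flat steps are no longer than $4^{-J}/K$, and they fill more than half of $[R,10R]$. Each step ends in a crevice. The crevices have measure zero, as the genericity theory says they must, but a random right side is likely to fall superpolynomially close to one.

The programs here were obtained by averaging rather than written down explicitly, and no attempt has been made to optimize $\delta$. We haven't determined whether the exponent $\log N/\log\log N$ is the best possible, or whether a polynomial bound returns when the constraint matrix is perturbed too.
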